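# Depth and Dimension in Solid Harmonic Wavelet Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many layers a solid harmonic scattering transform on $\mathbb R^n$, $n\ge3$, needs to carry the energy of a signal to low frequencies. For band-limited Parseval wavelets of a single degree $1\le\ell\le n$, the worst case is of order $n/\ell$ layers per octave. We also find the exact constant as $n\to\infty$, for fixed degree weights with mean $\bar\ell$ and finite variance and a fixed radial profile that separates frequencies. At a depth $k$ proportional to $n$, the worst-case frequency, measured by a Sobolev norm of order less than one, has shrunk by the factor $e^{-2\bar\ell k/n}$. A lower bound linear in $n$ holds for all $C^1$ Parseval filter banks whose commutators with linear deformations are bounded uniformly in $n$.

## 1 General Notation

Throughout, $n\ge3$. Functions may take values in a complex Hilbert space, and $\langle\cdot,\cdot\rangle$ is the real part of its Hermitian product $(\cdot,\cdot)$. We write $\widehat F(\omega)=\int F(x)e^{-ix\cdot\omega}dx$. The *radial spectrum* $\mu_F$ is the image of $(2\pi)^{-n}|\widehat F(\omega)|^2d\omega$ under $\omega\mapsto|\omega|$. For $0<s<1$ we set
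$$E_s(F):=\int r^{2s}\,d\mu_F(r)=\|(-\Delta)^{s/2}F\|_2^2 .$$
The heat semigroup is $P_tF(x)=\mathbb E\,F(x+Z)$, where $Z$ is a centered Gaussian vector with covariance $2tI$. The unit mass at $r$ is $\delta_r$.

## 2 Introduction

Mallat [9] showed, for admissible wavelets, that the layers of a scattering transform push energy toward low frequencies, where an averaging filter collects it. The speed of this motion decides the depth at which the network can be truncated. Waldspurger [11] proved exponential decay of the remaining energy for Sobolev inputs on the line. For filters with spectra in orthants of $\mathbb R^n$, the authors of [12] obtained polynomial decay with an exponent of order $1/n$. Führ and Getter [5] improved this to exponential decay under stronger localization, and showed that decay can be arbitrarily slow on $\mathbf L^2$. Getter [6] proved that the residual norm is $O(k^{-\min\{s,1\}/n})$ on $H^s$ for every Parseval bank whose low-pass multiplier is nonzero at the origin. The dimension appears in these upper bounds, but they do not say whether the transport really slows down as $n$ grows.

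Solid harmonic scattering [4] replaces the scalar modulus by the Euclidean norm of all the responses of a given spherical harmonic degree. The author of [1] defined this special modulus for every dimension $n\ge3$ and degree $\ell\ge1$, and studied its stability at a fixed depth. The results above concern the scalar modulus. The exponential rates for wavelets also require filters that favor one side of frequency space, which solid harmonics do not. How deep must the transform of [1] be, in terms of $n$ and $\ell$?

## 3 Our Contributions

We work with band-limited solid harmonic wavelets that form a Parseval bank.

First, we show that a layer of degree $\ell$ removes at least a fraction $c_s\ell/(n+2\ell)$ of $E_s$, where $c_s$ depends only on $s$ (Theorem 4).

Second, we prove a lower bound for every $C^1$ Parseval bank, scalar or vector valued, in terms of its commutator with linear deformations (Theorem 6). We know of no earlier lower bound on scattering depth that grows with the dimension. The two bounds agree up to constants when $\ell\le n$ (Corollary 7).

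Third, for fixed degree weights and a separating profile, we compute the exact rate as $n\to\infty$ (Theorem 9). Once the mean degree exceeds a constant set by the profile, this rate is the best possible among banks with real Fourier transforms and the same commutator constant (Corollary 10).

Our two main lemmas are nonlocal relatives of the refined Kato inequalities [3] and of the dimensional gradient estimates for the heat semigroup [2]. Comparing a function with its modulus against a Gaussian kernel is an idea already used in [11]. The exact constant also uses the Euclidean case of Hamilton's matrix Harnack inequality [7]. Proofs are in the appendices.

## 4 Background and Basic Properties

### 4.1 Hyperspherical Harmonics as Tensors

Let $\{Y_{\ell,m}\}_{m=1}^{N(n,\ell)}$ be a real orthonormal basis of the spherical harmonics of degree $\ell$, and let $\alpha_{n-1}$ be the area of $\mathbb S^{n-1}$. Let $\mathcal T_\ell$ be the space of complex symmetric tensors of order $\ell$.

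For $z\in\mathbb R^n$, let $\iota_z:\mathcal T_\ell\to\mathcal T_{\ell-1}$ be contraction with $z$. Its adjoint is $Y\mapsto z\odot Y$, the symmetrization of $z\otimes Y$. We write $\iota_i$ for contraction with the $i$th basis vector, so that $\sum_i|\iota_iY|^2=|Y|^2$ when $\ell\ge1$. We set $\operatorname{div}=\sum_i\iota_i\partial_i$, and $\iota_z=0$ on $\mathcal T_0$.

The map $T\mapsto(T,x^{\otimes\ell})$ identifies traceless tensors with spherical harmonics, and by Schur's lemma it is a multiple of an isometry. Let $T_m$ be the orthonormal tensors corresponding to the $Y_{\ell,m}$, and put
$$y_\ell(\theta):=\sqrt{\frac{\alpha_{n-1}}{N(n,\ell)}}\sum_mY_{\ell,m}(\theta)T_m .$$
This is a positive multiple of the traceless part of $\theta^{\otimes\ell}$.

**Lemma 1.** *Let $\ell\ge1$, $\theta\in\mathbb S^{n-1}$ and $v\perp\theta$. Then*
$$|y_\ell(\theta)|=1,\qquad|\partial_vy_\ell(\theta)|^2=\frac{\ell(\ell+n-2)}{n-1}|v|^2,\tag{1}$$
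$$|\iota_\theta y_\ell(\theta)|^2=\beta:=\frac{n+\ell-3}{n+2\ell-4}\in(\tfrac12,1].\tag{2}$$
*For $Y\in\mathcal T_{\ell-1}$ and a traceless unit tensor $\Theta\in\mathcal T_\ell$,*
$$|z\odot Y|^2=\frac1\ell|z|^2|Y|^2+\frac{\ell-1}\ell|\iota_zY|^2,\qquad\mathbb E|Z\odot\iota_Z\Theta|^2=4t^2\,\frac{n+2\ell}\ell.\tag{3}$$

### 4.2 Parseval Solid Harmonic Wavelets

A *profile* is a smooth real function $h$ on $(0,\infty)$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}h(2^jr)^2=1$. We set
$$B:=\sup_{r>0}\sum_j\big(2^jr\,h'(2^jr)\big)^2,\qquad q(r):=\big(h(2^jr)^2\big)_{j\in\mathbb Z}.$$
The profile is *separating* if $q$ is injective. Define
$$\widehat\psi_{\ell,m}(\omega):=(-i)^\ell\sqrt{\frac{\alpha_{n-1}}{N(n,\ell)}}\;h(|\omega|)\,Y_{\ell,m}\Big(\frac\omega{|\omega|}\Big).$$
By [10, Chapter IV], these Schwartz functions have the solid harmonic form $g_\ell(|x|)Y_{\ell,m}(x/|x|)$. With $\psi_{j,\ell,m}(x)=2^{-nj}\psi_{\ell,m}(2^{-j}x)$, the special modulus is
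$$\sigma_{j,\ell}f=\Big(\sum_m|f*\psi_{j,\ell,m}|^2\Big)^{1/2}.$$

A *field of degree $\ell$* is a function $V\in\mathbf L^2(\mathbb R^n;\mathcal T_\ell)$ such that $\widehat V(\omega)$ is almost everywhere a scalar multiple of $y_\ell(\omega/|\omega|)$. The function $V_{j,\ell}f:=\sum_m(f*\psi_{j,\ell,m})T_m$ is such a field, and
$$\sigma_{j,\ell}f=|V_{j,\ell}f|,\qquad\mu_{V_{j,\ell}f}=q_j\,\mu_f.\tag{4}$$

### 4.3 Classical Inequalities

We use the inequalities of Hardy and Heisenberg, and Gaussian hypercontractivity [8, Chapter 5].

**Lemma 2.** *For $F\in H^1(\mathbb R^n)$,*
$$\Big\|\frac F{|x|}\Big\|_2\le\frac2{n-2}\|\nabla F\|_2,\qquad\|F\|_2^2\le\frac2n\,\big\||x|F\big\|_2\|\nabla F\|_2.$$
*For a vector-valued polynomial $Q$ of degree at most $d$, we have $(\mathbb E|Q(Z)|^4)^{1/2}\le3^d\,\mathbb E|Q(Z)|^2$.*

## 5 Energy Transport in Solid Harmonic Scattering

### 5.1 Measuring the Depth

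Fix weights $w_\ell\ge0$, $\ell\ge1$, with $\sum w_\ell=1$ and $\sum\ell^2w_\ell<\infty$. The choice in [1] is $w_\ell=2^{-\ell}$. Put
$$\bar\ell:=\sum_\ell w_\ell\,\ell,\qquad\bar\lambda:=\sum_\ell w_\ell\,\ell(\ell+n-2),\qquad\gamma:=\sum_\ell w_\ell\frac\ell{n+2\ell}.$$
For a path $p=((j_1,\ell_1),\dots,(j_k,\ell_k))$ of length $|p|=k$, let
$$U[p]f:=(w_{\ell_1}\cdots w_{\ell_k})^{1/2}\,\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}f.$$
When $w_\ell=2^{-\ell}$, the sum $\sum_{|p|=k}\|U[p]f\|_2^2$ is the $k$-layer scattering norm of [1]. By (4), it equals $\|f\|_2^2$ for any weights. This energy is distributed in frequency according to
$$\mu_k^f:=\sum_{|p|=k}\mu_{U[p]f}.$$
We measure its slowest possible descent by
$$M_{s,k}:=\sup\Big\{\int r^{2s}d\mu_k^f:\ f\in H^s,\ E_s(f)\le1\Big\}.$$
Homogeneity gives $M_{s,k+k'}\le M_{s,k}M_{s,k'}$.

The energy that a window of scale $2^J$ has not collected after $k$ layers is
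$$R_{k,J}(f):=\sum_{|p|=k,\ j_1,\dots,j_k<J}\|U[p]f\|_2^2.$$
A filter with $j<J$ has spectrum in $\{|\omega|\ge2^{-J}\}$. Markov's inequality therefore gives
$$R_{k+1,J}(f)\le4^{sJ}M_{s,k}\,E_s(f).\tag{5}$$
The *depth* $K(J,\varepsilon)$ is the least $k$ such that $R_{k,J}(f)\le\varepsilon$ whenever $\|f\|_2\le1$ and $\|\nabla f\|_2\le1$. Such $f$ satisfy $E_s(f)\le1$.

### 5.2 A Uniform Contraction

Write a field as $V=u\Theta$, where $u=|V|$ and $\Theta$ is a traceless unit tensor, chosen constant on $\{u=0\}$. The *defect* of $V$ at time $t$ is
$$D_t(V):=\int e^{-tr^2}d(\mu_u-\mu_V)=\frac12\int\mathbb E\big[u(x)u(x+Z)\,|\Theta(x+Z)-\Theta(x)|^2\big]dx.\tag{6}$$
Since $r^{2s}=\frac s{\Gamma(1-s)}\int_0^\infty(1-e^{-tr^2})t^{-1-s}dt$, we have
$$d(V):=E_s(V)-E_s(|V|)=\frac s{\Gamma(1-s)}\int_0^\infty D_t(V)\,\frac{dt}{t^{1+s}}\ \ge0.\tag{7}$$
So the special modulus lowers the frequency to the extent that $\Theta$ varies. The next lemma says that it must vary.

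**Lemma 3.** *If $V$ is a field of degree $\ell$ and $\mu_V$ is supported in $[1/2,2]$, then for $t\ge8$,*
$$D_t(V)\ge\frac{e^{-8t}}{18}\cdot\frac\ell{n+2\ell}\,\|V\|_2^2.$$

**Theorem 4.** *For $0<s<1$ there is $c_s>0$, depending only on $s$, such that for every $n\ge3$, every profile and all weights,*
$$M_{s,k}\le(1-c_s\gamma)^k.$$

By (5), the remaining energy decays exponentially on $H^s$. Our value of $c_s$ is very small. The point of the theorem is that it does not depend on $n$, $\ell$ or $h$.

## 6 A Lower Bound for General Filter Banks

A *$C^1$ Parseval bank* is a countable family of filters $\Psi_\alpha$, each with values in a finite-dimensional Hilbert space, such that $\widehat\Psi=(\widehat\Psi_\alpha)_\alpha$ is a $C^1$ map from $\mathbb R^n\setminus\{0\}$ to the unit sphere of the direct sum. A layer sends $f$ to the functions $|f*\Psi_\alpha|$. We define $U[p]$, $\mu_k^f$ and $M_{s,k}$ as before. With suprema over $\omega\ne0$ and unit vectors $v$, let
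$$\mathcal L:=\sup|\omega||\partial_v\widehat\Psi|,\qquad\mathcal L_0:=\sup|\omega||(\partial_v\widehat\Psi,\widehat\Psi)|,\qquad\Lambda:=\sup|\omega|^2\sum_i|\partial_i\widehat\Psi|^2.$$
Then $\mathcal L_0\le\mathcal L$ and $\Lambda\le n\mathcal L^2$. Since $|\widehat\Psi|=1$, the product $(\partial_v\widehat\Psi,\widehat\Psi)$ is purely imaginary. Hence $\mathcal L_0=0$ when each $\widehat\Psi_\alpha$ is real up to a constant phase.

The stability proofs in [9, 1] rest on the commutator of $\mathcal Wf=(f*\Psi_\alpha)_\alpha$ with $L_\tau f(x)=f(x-\tau(x))$. For small linear deformations, $\mathcal L$ is the best constant in such a bound.

**Lemma 5.** *With $\tau(x)=tAx$ and $\|A\|$ the operator norm,*
$$\mathcal L=\sup_{\|A\|\le1}\limsup_{t\downarrow0}t^{-1}\|\mathcal WL_\tau-L_\tau\mathcal W\|.$$
*The solid harmonic bank $\{\sqrt{w_\ell}\,V_{j,\ell}\}$ is a $C^1$ Parseval bank with*
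$$\mathcal L_0=0,\qquad\Lambda=B+\bar\lambda,\qquad\mathcal L^2=\max\Big\{B,\frac{\bar\lambda}{n-1}\Big\}.$$

Our slow input is the Gaussian $G(x)=(\pi n/2)^{-n/4}e^{-|x|^2/n}$. It satisfies $\|G\|_2=\|\nabla G\|_2=1$ and $\||x|G\|_2=n/2$.

**Theorem 6.** *For a $C^1$ Parseval bank with $\mathcal L<\infty$, put*
$$\kappa:=1+\frac{4\mathcal L_0}{n-2}+\frac{4\Lambda}{(n-2)^2}.$$
*Then*
$$\int r^{-2}d\mu_k^G\le\Big(\frac n{n-2}\Big)^2\kappa^k,\qquad M_{s,k}\ge\Big(\frac{n-2}n\Big)^{2s}\kappa^{-sk}.\tag{8}$$
*Moreover, fix $\varrho>0$ and call a filter low if its spectrum lies in $\{|\omega|\le\varrho\}$. For the input $G$, the paths of length $k$ containing no low filter carry energy at least $1-\varrho^2\kappa^k$.*

Here $\kappa-1=O((\mathcal L+\mathcal L^2)/n)$, so banks with bounded $\mathcal L$ need depth at least proportional to $n$, however many filters they have. For solid harmonic wavelets, taking $\varrho=2^{1-J}$ gives
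$$K(J,\varepsilon)\ln\kappa\ge(J-1)\ln4+\ln(1-\varepsilon).\tag{9}$$

**Corollary 7.** *Suppose that all the weight is on one degree $\ell\le n$. There are $c,C>0$, depending only on $h$, such that for all $n\ge3$ and $J\ge2$,*
$$c\,\frac{nJ}\ell\le K(J,1/2)\le C\,\frac{nJ}\ell.$$
*For $w_\ell=2^{-\ell}$, the same bounds hold with $nJ$ in place of $nJ/\ell$.*

## 7 The Exact Rate in High Dimension

For fields with a narrow spectrum, we can replace the constant in Lemma 3 by one that matches Theorem 6.

**Lemma 8.** *Fix $\ell\ge1$ and $t>0$. Let $V_n$ be fields of degree $\ell$ on $\mathbb R^n$ with $\|V_n\|_2=1$, where $n\to\infty$ along some sequence. If $\mu_{V_n}$ and $\mu_{|V_n|}$ both converge weakly to $\delta_1$, then*
$$\liminf\,nD_t(V_n)\ge4\ell te^{-t}.$$

A dyadic filter does not have a narrow spectrum. For a separating profile, however, repeated filtering narrows the spectrum along most paths. This leads to our main result.

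**Theorem 9.** *Fix a separating profile and weights as in Section 5.1, both independent of $n$. Let $n\to\infty$ with $k/n\to\zeta\in(0,\infty)$.*

1. *For every $0<s<1$, we have $M_{s,k}\to e^{-4s\bar\ell\zeta}$.*
2. *The measures $\mu_k^G$ converge weakly to the unit mass at $e^{-2\bar\ell\zeta}$.*
3. *For $J\ge1$ and $0<\varepsilon<1$,*
$$\frac{(J-1)\ln4+\ln(1-\varepsilon)}{4\bar\ell}\le\liminf_{n\to\infty}\frac{K(J,\varepsilon)}n\le\limsup_{n\to\infty}\frac{K(J,\varepsilon)}n\le\frac{J\ln4+\ln(1/\varepsilon)}{4\bar\ell}.$$

Thus an octave costs $n\ln2/(2\bar\ell)$ layers, when first $n$ and then $J$ tend to infinity. Part 1, Lemma 5 and (8) immediately give an optimality statement.

**Corollary 10.** *In the setting of Theorem 9, suppose that $\bar\ell\ge B$, and let $\mathcal L_*=\bar\ell^{1/2}$. The solid harmonic banks satisfy $\mathcal L\to\mathcal L_*$ and $M_{s,k}\to e^{-4s\mathcal L_*^2\zeta}$. Every sequence of $C^1$ Parseval banks with $\limsup\mathcal L\le\mathcal L_*$ and $\mathcal L_0=0$ satisfies*
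$$\liminf M_{s,k}\ge e^{-4s\mathcal L_*^2\zeta}.$$
*Without the condition $\mathcal L_0=0$, this bound holds with $\mathcal L_*^2+\mathcal L_*$ in place of $\mathcal L_*^2$.*

**Example 1.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and strictly increasing in between, with $\|\chi'\|_\infty\le1.05$. Consider the Meyer-type profile
$$h(r)=\begin{cases}\sin\big(\frac\pi2\chi(1+\log_2r)\big),&r\le1,\\ \cos\big(\frac\pi2\chi(\log_2r)\big),&r\ge1.\end{cases}$$
It is separating, since $\sum_jjq_j(r)$ is strictly decreasing. For the weights of [1] we have $\bar\ell=2$, so an octave costs asymptotically $n\ln2/4\approx0.173\,n$ layers. Also $B=(\pi\|\chi'\|_\infty/\ln4)^2<6$, so Corollary 10 applies to every single degree $\ell\ge6$.

## 8 Future Work

The Gaussian wavelets of [4] are neither band-limited nor Parseval, and our theorems do not cover them. For $\ell>n$, Theorem 4 gives depth $O(J)$, but we have not proved a matching lower bound when $\ell/n\to\infty$. We have also not determined the exact rate when $\ell$ is proportional to $n$, or whether Theorem 9 needs the profile to be separating.

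## References

[1] Albert, "Stability results for solid harmonic wavelet scattering," manuscript, February 2023.

[2] D. Bakry and M. Ledoux, "A logarithmic Sobolev form of the Li-Yau parabolic inequality," *Revista Matemática Iberoamericana*, vol. 22, pp. 683–702, 2006.

[3] D. Calderbank, P. Gauduchon, and M. Herzlich, "Refined Kato inequalities and conformal weights in Riemannian geometry," *Journal of Functional Analysis*, vol. 173, pp. 214–255, 2000.

[4] M. Eickenberg, G. Exarchakis, M. Hirn, S. Mallat, and L. Thiry, "Solid harmonic wavelet scattering for predictions of molecule properties," *The Journal of Chemical Physics*, vol. 148, p. 241732, 2018.

[5] H. Führ and M. Getter, "Energy propagation in scattering convolution networks can be arbitrarily slow," arXiv:2406.05121, 2024.

[6] M. Getter, "Universal admissibility for scattering transforms," arXiv:2608.18064, 2026.

[7] R. S. Hamilton, "A matrix Harnack estimate for the heat equation," *Communications in Analysis and Geometry*, vol. 1, pp. 113–126, 1993.

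[8] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] S. Mallat, "Group invariant scattering," *Communications on Pure and Applied Mathematics*, vol. 65, pp. 1331–1398, 2012.

[10] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[11] I. Waldspurger, "Exponential decay of scattering coefficients," arXiv:1605.07464, 2016.

[12] T. Wiatowski, P. Grohs, and H. Bölcskei, "Energy propagation in deep convolutional neural networks," arXiv:1704.03636, 2017.

## A Proof of Lemma 1

The functions $\sum_mY_{\ell,m}^2$ and $\sum_m|\nabla Y_{\ell,m}|^2$ on the sphere are rotation invariant. Their integrals are $N(n,\ell)$ and $\ell(\ell+n-2)N(n,\ell)$. The quadratic form $v\mapsto|\partial_vy_\ell(\theta)|^2$ is invariant under the stabilizer of $\theta$, so it is a multiple of $|v|^2$. This proves (1).

The tensor $\iota_\theta y_\ell(\theta)$ is traceless and fixed by the stabilizer of $\theta$, so it equals $b\,y_{\ell-1}(\theta)$ for some $b$. Pairing with $\theta^{\otimes(\ell-1)}$ gives $b=a_\ell/a_{\ell-1}$, where $a_\ell$ is the norm of the traceless part of $\theta^{\otimes\ell}$.

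That traceless part corresponds to the zonal harmonic polynomial congruent to $(\theta\cdot x)^\ell$ modulo $|x|^2$. On the sphere, this is the monic Gegenbauer polynomial of index $\nu=(n-2)/2$ in the variable $\theta\cdot x$. Evaluating at $x=\theta$ gives
$$a_\ell^2=\prod_{i=0}^{\ell-1}\frac{2\nu+i}{2(\nu+i)},$$
and (2) follows.

The tensor $z\odot Y$ is the average of the $\ell$ tensors obtained by inserting $z$ in one slot. Pairing it with $z\otimes Y$ gives the first identity in (3). Wick's formula and tracelessness give
$$\mathbb E\big[|Z|^2|\iota_Z\Theta|^2\big]=4t^2(n+2),\qquad\mathbb E|\iota_Z\iota_Z\Theta|^2=8t^2\quad(\ell\ge2).$$
The second identity in (3) follows from the first. ∎

## B Proofs of Lemma 3 and Theorem 4

Assume $\|V\|_2=1$. Let a prime denote evaluation at $x+Z$, and consider
$$I:=\int\mathbb E\langle\iota_ZV,\iota_ZV'\rangle\,dx.$$
We have $\mathbb E[Z_iZ_k\cos(Z\cdot\omega)]=(2t\delta_{ik}-4t^2\omega_i\omega_k)e^{-t|\omega|^2}$. Plancherel's theorem and (2) therefore give
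$$-I=2t\int(2t\beta r^2-1)e^{-tr^2}d\mu_V(r)\ge2te^{-4t},$$
because $2t\beta r^2\ge2$ on the support of $\mu_V$.

On the other hand,
$$-\langle\iota_Z\Theta,\iota_Z\Theta'\rangle\le\langle\iota_Z\Theta,\iota_Z(\Theta-\Theta')\rangle=\langle Z\odot\iota_Z\Theta,\Theta-\Theta'\rangle.$$
Multiply by $uu'$ and integrate. Two applications of Cauchy–Schwarz, together with (6), give
$$I^2\le2D_t(V)\int\mathbb E\big[uu'|Z\odot\iota_Z\Theta|^2\big]dx\le2D_t(V)\Big(\int u^2\,\mathbb E|Z\odot\iota_Z\Theta|^4dx\Big)^{1/2}.$$
By Lemma 2 and (3), the last factor is at most $36t^2(n+2\ell)/\ell$. Comparing the two estimates of $I$ proves Lemma 3.

For these fields $E_s(V)\le4^s\|V\|_2^2$, so (7) gives
$$d(V)\ge c_s\frac\ell{n+2\ell}E_s(V),\qquad c_s:=\frac{s\,4^{-s}}{18\,\Gamma(1-s)}\int_8^\infty\frac{e^{-8t}}{t^{1+s}}dt.$$
This inequality is invariant under dilation, so it holds for every $V_{j,\ell}f$. By (4), $\sum_jE_s(V_{j,\ell}f)=E_s(f)$. Summing with the weights gives $M_{s,1}\le1-c_s\gamma$, and submultiplicativity proves Theorem 4. ∎

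## C Proof of Lemma 5

The operator $L_\tau^{-1}\mathcal WL_\tau$ has multiplier $\widehat\Psi(\omega-tA^T\omega)$. Hence
$$\|\mathcal WL_\tau-L_\tau\mathcal W\|=|\det(I-tA)|^{-1/2}\sup_\omega|\widehat\Psi(\omega-tA^T\omega)-\widehat\Psi(\omega)|.$$
The mean value inequality bounds the supremum by $\mathcal Lt/(1-t)$. Conversely, given $\omega$ and a unit vector $v$, there is $A$ of norm one with $A^T\omega=|\omega|v$. Letting $t\downarrow0$ proves the formula for $\mathcal L$.

The solid harmonic bank has components $(-i)^\ell\sqrt{w_\ell}\,h(2^jr)y_\ell(\theta)$, where $\omega=r\theta$. Locally only finitely many $j$ occur, and the series of derivatives converges uniformly in $\ell$ because $\sum\ell^2w_\ell<\infty$. So the bank is $C^1$. The components are real up to constant phases, so $\mathcal L_0=0$.

Write $v=v_0\theta+v_\perp$. Since $y_\ell$ is orthogonal to its derivatives, (1) gives
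$$r^2|\partial_v\widehat\Psi|^2=v_0^2\sum_j\big(2^jrh'(2^jr)\big)^2+\frac{\bar\lambda}{n-1}|v_\perp|^2.$$
The values of $\mathcal L$ and $\Lambda$ follow. ∎

## D Proofs of Theorem 6 and Corollary 7

Suppose that $f$ and $|x|f$ are in $\mathbf L^2$, so that $\widehat f\in H^1$. Away from the origin,
$$|\nabla(\widehat\Psi\widehat f)|^2\le|\nabla\widehat f|^2+2\mathcal L_0\frac{|\widehat f|}{|\omega|}|\nabla\widehat f|+\Lambda\frac{|\widehat f|^2}{|\omega|^2}.$$
By Hardy's inequality, the right side has integral at most $\kappa\|\nabla\widehat f\|_2^2$. A point is removable for $H^1(\mathbb R^n)$, so Plancherel's theorem gives
$$\sum_\alpha\big\||x|\,|f*\Psi_\alpha|\big\|_2^2\le\kappa\,\big\||x|f\big\|_2^2.\tag{10}$$
Iterating, $\sum_{|p|=k}\||x|U[p]G\|_2^2\le\kappa^kn^2/4$. Hardy's inequality, applied to the Fourier transform of each $U[p]G$, gives the first bound in (8). The second follows from $E_s(G)\le1$ and Hölder's inequality,
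$$1\le\int r^{2s}d\mu_k^G\cdot\Big(\int r^{-2}d\mu_k^G\Big)^s.$$

For the last assertion, let $a_i$ be the sum of $\||x|U[p]G\|_2^2$ over the paths of length $i$ with no low filter. Let $b_i$ be the same sum over the paths of length $i$ whose only low filter is the last one. By (10), $a_i+b_i\le\kappa a_{i-1}$. Since $\kappa\ge1$, induction gives
$$a_k+\sum_{i\le k}b_i\le\kappa^kn^2/4.$$
An output $F$ of a low filter satisfies $\|\nabla F\|_2\le\varrho\|F\|_2$. Heisenberg's inequality then gives $\|F\|_2^2\le4\varrho^2n^{-2}\||x|F\|_2^2$. The energy that meets a low filter within $k$ layers is therefore at most $\varrho^2\kappa^k$. Energy is conserved, so Theorem 6 follows.

For a single degree $\ell\le n$, we have $\gamma\ge\ell/(3n)$ and $\ln\kappa\le36(B+2)\ell/n$. The upper bound in Corollary 7 follows from (5) and Theorem 4 with $s=1/2$, and the lower bound follows from (9). For $w_\ell=2^{-\ell}$, use $\gamma\ge1/(6n)$ and $\bar\lambda=2n+2$ instead. ∎

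## E Proof of Lemma 8

We drop the index $n$, write $V=u\Theta$, and use $F\approx F'$ to mean $\|F-F'\|_2\to0$. Put $g_t=(P_t(u^2))^{1/2}$, so that $\|g_t\|_2=1$. For every $t>0$ we have the pointwise bounds
$$\nabla^2\log P_tu\ge-\frac I{2t},\qquad|\nabla P_tu|^2\le\frac1t\,g_t\,P_tu.\tag{11}$$
The first holds because $e^{|x|^2/4t}P_tu(x)$ is the Laplace transform of a positive measure, and hence log-convex. For the second, let $v$ be a unit vector and $u'=u(x+Z)$. Then $\partial_vP_tu=\mathbb E[u'\,Z\cdot v]/(2t)$, and
$$(\mathbb E[u'\,Z\cdot v])^2\le P_tu\cdot\mathbb E[u'(Z\cdot v)^2]\le2\sqrt3\,t\,g_tP_tu.$$

**Step 1: the gradient is nearly of rank one.** Fix $T>0$ and set
$$W=e^TP_TV,\qquad\tilde u=e^TP_Tu,\qquad a=\nabla\log\tilde u.$$
Then $W$ is a field of degree $\ell$ and $|W|\le\tilde u$. The hypothesis on the spectra gives
$$W\approx V,\quad\tilde u\approx u,\quad\Delta\tilde u\approx-\tilde u,\quad\nabla\tilde u\approx e^t\nabla P_tu,\quad\operatorname{div}W\approx e^t\operatorname{div}P_tV,\quad\|\nabla W\|_2\to1.$$
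Indeed, each squared norm involved is the integral of a bounded continuous function of $r$ against $\mu_V$ or $\mu_u$.

We have $|a||W|\le|\nabla\tilde u|$ and $|\nabla a||W|^2\le\tilde u|\nabla^2\tilde u|+|\nabla\tilde u|^2$. These bounds justify the integrations by parts below. Since $\operatorname{div}a+|a|^2=\Delta\tilde u/\tilde u$,
$$\|\nabla W-a\otimes W\|_2^2=\|\nabla W\|_2^2-\|W\|_2^2+\int|W|^2\,\frac{\Delta\tilde u+\tilde u}{\tilde u}.$$
The last integral is bounded by $\|\tilde u\|_2\|\Delta\tilde u+\tilde u\|_2\to0$. Hence
$$\nabla W\approx a\otimes W.\tag{12}$$

**Step 2: the sign of the divergence.** For $n$-tuples $F=(F_k)$ and $F'=(F'_k)$ of $\mathcal T_\ell$-valued functions, let
$$\mathfrak b(F,F')=\int\sum_{i,k}\langle\iota_iF_k,\iota_kF_i'\rangle.$$
Then $|\mathfrak b(F,F')|\le\|F\|_2\|F'\|_2$. By Plancherel's theorem and (2),
$$\mathfrak b(\nabla W,\nabla W)=\|\operatorname{div}W\|_2^2=\beta\|\nabla W\|_2^2\to1.$$
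By (12), both $\mathfrak b(\nabla W,a\otimes W)$ and $\mathfrak b(a\otimes W,a\otimes W)=\|\iota_aW\|_2^2$ also tend to $1$. Integration by parts gives
$$\int\langle\iota_aW,\operatorname{div}W\rangle=-\int\sum_{i,k}\partial_ka_i\,\langle\iota_iW,\iota_kW\rangle-\mathfrak b(\nabla W,a\otimes W).$$
The matrix $\langle\iota_iW,\iota_kW\rangle$ is positive semidefinite with trace $|W|^2$. By (11), the first term on the right is at most $\|W\|_2^2/(2T)$. Expanding the square, we obtain
$$\limsup\|\operatorname{div}W+\iota_aW\|_2^2\le1/T.\tag{13}$$

**Step 3: return to time $t$.** Let $X=\iota_{\nabla P_tu}\Theta$. Using (11) at time $T$ and $|\Theta-W/\tilde u|\le2$, we get
$$\|\iota_{\nabla\tilde u}\Theta-\iota_aW\|_2^2\le\frac{e^T}T\int g_T\,\tilde u\,\Big|\Theta-\frac W{\tilde u}\Big|^2\le\frac{2e^T}T\|\tilde u\Theta-W\|_2\to0.$$
Thus $e^tX\approx\iota_aW$, and $\|X\|_2\to e^{-t}$. Now (13) gives
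$$\limsup\|\operatorname{div}P_tV+X\|_2^2\le e^{-2t}/T.$$
The left side does not depend on $T$, so $\operatorname{div}P_tV\approx-X$. With $\Theta'=\Theta(x+Z)$, it follows that
$$H:=\frac1{2t}\mathbb E\big[u'\,\iota_Z(\Theta'-\Theta)\big]=\operatorname{div}P_tV-X\approx-2X.\tag{14}$$

**Step 4: comparison with the defect.** Let $Y\in\mathcal T_{\ell-1}$ be a unit tensor. By (3),
$$|Z\odot Y|^2\le\frac{2tn}\ell+\frac{\big||Z|^2-2tn\big|}\ell+|\iota_ZY|^2.$$
The last two terms have root mean square at most $2t\sqrt{2n}/\ell$ and $6t$. Therefore
$$\mathbb E\big[u'|Z\odot Y|^2\big]\le\frac{2tn}\ell\,\varphi,\qquad\varphi:=P_tu+\frac{\sqrt{2n}+3\ell}n\,g_t\approx e^{-t}u.$$
Pair $H(x)$ with $Y$, apply Cauchy–Schwarz, and take the supremum over $Y$. This gives
$$|H|^2\le\frac n{2t\ell}\,\varphi\;\mathbb E\big[u'|\Theta'-\Theta|^2\big].$$
Multiplying by $u/\varphi$ and using (6), we obtain
$$\frac{nD_t(V)}{t\ell}\ge\int\frac u\varphi|H|^2.\tag{15}$$

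Fix $0<\eta<1$ and let $\Omega=\{u<(1-\eta)e^t\varphi\}$. On $\Omega$ we have $\eta\varphi\le\varphi-e^{-t}u$, so $\|1_\Omega\varphi\|_2\to0$. By (11),
$$\int_\Omega|X|^2\le\frac1t\int_\Omega g_t\varphi\to0.$$
Hence (14) gives $\int_{\Omega^c}|H|^2\to4e^{-2t}$. The lower limit of the right side of (15) is therefore at least $4(1-\eta)e^{-t}$. Letting $\eta\to0$ finishes the proof. ∎

## F Proof of Theorem 9

Fix $s$ and write $E=E_s$. For $F$ with $0<E(F)<\infty$, let $\nu_F=r^{2s}\mu_F/E(F)$, a probability measure. Regard $q$ as a map into the unit ball of $\ell^2(\mathbb Z)$, and define
$$\bar q(F)=\int q\,d\nu_F,\qquad\operatorname{var}(F)=\int|q-\bar q(F)|^2d\nu_F,\qquad\Pi(F)=E(F)|\bar q(F)|^2.$$
Then $0\le\Pi\le E$. Zero functions are omitted from all sums below.

A *block* is a nonzero field whose radial spectrum is supported in $2^{-j}[1/2,2]$ for some $j$. The quantities $\operatorname{var}$, $\Pi/E$ and $d/E$ are invariant under dyadic dilations and scalar multiplication. So we may normalize a block to have $j=0$ and $E(V)=1$.

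**Step 1: filtering narrows the spectrum.** We claim that for nonzero $f\in H^s$ and each $\ell$,
$$\sum_jE(V_{j,\ell}f)\operatorname{var}(V_{j,\ell}f)\le E(f)\operatorname{var}(f),\qquad\sum_j\Pi(V_{j,\ell}f)\ge\Pi(f)+E(f)\operatorname{var}(f)^2.\tag{16}$$
Write $V_j=V_{j,\ell}f$ and $\bar q=\bar q(f)$. By (4), $E(V_j)=\bar q_jE(f)$ and $\nu_{V_j}=q_j\nu_f/\bar q_j$, with $\sum_j\bar q_j=1$. The law of total variance gives
$$\operatorname{var}(f)=\sum_j\bar q_j\operatorname{var}(V_j)+S,\qquad S:=\sum_j\bar q_j|\bar q(V_j)-\bar q|^2=\frac{\sum_j\Pi(V_j)-\Pi(f)}{E(f)}.$$
This proves the first inequality. The $j$th coordinate of $\bar q(V_j)-\bar q$ is $\operatorname{Var}_{\nu_f}(q_j)/\bar q_j$. By Cauchy–Schwarz,
$$S\ge\sum_j\frac{\operatorname{Var}_{\nu_f}(q_j)^2}{\bar q_j}\ge\operatorname{var}(f)^2,$$
which proves the second.

**Step 2: two compactness statements.** Consider normalized blocks, in any dimensions and degrees, with $d(V)\to0$. Along a subsequence, $\mu_V$ converges weakly to a measure $\mu$ on $[1/2,2]$, and by (7), $D_t(V)\to0$ for almost every $t$. The measures $\mu_V$ and $\mu_{|V|}$ have equal mass. By (6) and the continuity theorem for Laplace transforms, $\mu_{|V|}\to\mu$ weakly as well.

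*(a) For each $\eta>0$ there is $C$, independent of $n$ and $\ell$, such that every block satisfies*
$$\Pi(|V|)\ge\Pi(V)-\eta E(V)-C\,d(V).$$
Otherwise there are normalized blocks with $d(V)\to0$ and $\Pi(|V|)<\Pi(V)-\eta$. Since $E(|V|)\le1$,
$$\Pi(V)=\sum_{|j|\le1}\Big(\int q_jr^{2s}d\mu_V\Big)^2,\qquad\Pi(|V|)\ge\sum_{|j|\le1}\Big(\int q_jr^{2s}d\mu_{|V|}\Big)^2.$$
The two sums have the same limit along a subsequence, which is a contradiction.

*(b) For each $\ell$ and $\epsilon>0$ there are $C'$ and $n_0$ such that, for $n\ge n_0$, every block of degree $\ell$ satisfies*
$$n\,d(V)\ge\big(4s\ell-\epsilon-C'\operatorname{var}(V)\big)E(V).$$
Otherwise there are normalized blocks with $n\to\infty$, $\operatorname{var}(V)\to0$ and $n\,d(V)<4s\ell-\epsilon$. Pass to a subsequence as above. The map $q$ is then constant $\mu$-almost everywhere. Because $h$ is separating, $\mu$ is a point mass. After a dilation and a scalar multiplication, which preserve $d/E$, Lemma 8 applies and $E(V)\to1$. Fatou's lemma in (7) gives
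$$\liminf\frac{n\,d(V)}{E(V)}\ge\frac s{\Gamma(1-s)}\int_0^\infty4\ell\,t^{-s}e^{-t}dt=4s\ell,$$
again a contradiction.

**Step 3: the upper bound on $M_{s,k}$.** Let $E(f)=1$. With sums over the paths of length $i$, put
$$e_i=\sum E(U[p]f),\qquad\Pi_i=\sum\Pi(U[p]f),\qquad v_i=\sum E(U[p]f)\operatorname{var}(U[p]f).$$
The outputs at depth $i+1$ are the moduli of the blocks $\sqrt{w_\ell}\,V_{j,\ell}U[p]f$. Over these blocks, $E$ sums to $e_i$ and $d$ sums to $e_i-e_{i+1}$. In particular, $e_i$ is nonincreasing and $0\le\Pi_i\le e_i\le1$.

Fix $0<\epsilon<s\bar\ell$, and choose $\ell_0$ with $4s\sum_{\ell>\ell_0}\ell w_\ell\le\epsilon$. Apply (b) for $\ell\le\ell_0$, and $d\ge0$ for the other degrees. By the first part of (16), there is $C'$ such that for all large $n$,
$$n(e_i-e_{i+1})\ge(4s\bar\ell-2\epsilon)e_i-C'v_i.\tag{17}$$
The second part of (16), statement (a) and Cauchy–Schwarz give
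$$\Pi_{i+1}\ge\Pi_i+v_i^2-\eta-C(e_i-e_{i+1}).$$
Summing over $0\le i<k_0$, we find
$$\frac1{k_0}\sum_{i<k_0}v_i\le\Big(\eta+\frac{1+C}{k_0}\Big)^{1/2}.$$
Choose $\eta$, and then $k_0$, so that the right side is at most $\epsilon/C'$. These choices do not depend on $n$ or $f$. Summing (17) now yields
$$n(1-e_{k_0})\ge k_0(4s\bar\ell-2\epsilon)e_{k_0}-k_0\epsilon.$$
Hence, for all large $n$,
$$M_{s,k_0}\le\frac{1+k_0\epsilon/n}{1+k_0(4s\bar\ell-2\epsilon)/n}.$$
Since $M_{s,k}\le M_{s,k_0}^{\lfloor k/k_0\rfloor}$ and $\epsilon$ is arbitrary, $\limsup M_{s,k}\le e^{-4s\bar\ell\zeta}$.

**Step 4: conclusion.** By Lemma 5, $n\ln\kappa\to4\bar\ell$. The second bound in (8) then gives $\liminf M_{s,k}\ge e^{-4s\bar\ell\zeta}$, which proves part 1.

Let $r_0=e^{-2\bar\ell\zeta}$. Part 1 and the first bound in (8) imply
$$\limsup\int\Big[\Big(\frac r{r_0}\Big)^{2s}+s\Big(\frac{r_0}r\Big)^2-1-s\Big]d\mu_k^G(r)\le0.$$
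The integrand is nonnegative, and it has a positive lower bound outside any neighborhood of $r_0$. Since $\mu_k^G$ is a probability measure, part 2 follows.

The lower bound in part 3 follows from (9). By (5) and part 1,
$$\limsup_{n\to\infty}\frac{K(J,\varepsilon)}n\le\frac{sJ\ln4+\ln(1/\varepsilon)}{4s\bar\ell}.$$
Letting $s\to1$ gives the upper bound. ∎
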